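# Fingerprint Capacity: Sharp Limits on Auditing a Host That Learns from Every Key

Claude

*Autonomous unpublished manuscript*

## Abstract

The OML framework enforces licenses on open-weight models by querying hosts on secret fingerprint keys. Each audit discloses its key, so the supply runs out. A proposed remedy is the *fingerprint function*, a rule that makes a very large set of inputs usable as keys. We ask how often such a rule can be reused when the host generalizes from the keys it has seen. Suppose that fingerprinting changes an $\eta$ fraction of the model's answers, and that a white-box, computationally unbounded host can afford to intercept a fraction $\varepsilon\ge2\eta$ of its traffic. We prove that the largest number of successful audits over model classes of VC dimension $d$ is asymptotically

$$d\cdot\frac{\ln(1/\eta)}{\ln\big((\varepsilon/\eta)\ln(1/\eta)\big)},$$

with leading constant one. The bound is independent of the number of valid keys, the precision of the weights, and the size of the released model. For each individual class we characterize the capacity up to a logarithmic factor and a small change of budget. For linear classifiers on Gaussian traffic we show that it is $(8\pi/9+o(1))\,d\,(\eta/\varepsilon)^2$. Memorized pairs attain this value, and no fingerprint function exceeds it.

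## 1 Introduction

An owner who releases model weights can no longer meter their use directly. In the OML 1.0 protocol of Cheng et al. [1], a host agrees to buy a permission for every query it serves. The owner checks compliance with fingerprints, which are secret inputs on which the released model gives planted answers, as in backdoor watermarking [3]. A planted answer served without a permission is evidence of a violation. Enforcement therefore lasts only as long as the owner has keys that the host cannot recognize.

### 1.1 The Key Exhaustion Problem

Cheng et al. informally define the *fingerprint capacity* of a model as the number of fingerprints that can be used successfully in sequence, under the best embedding and the best attack. They leave its characterization open and consider two designs.

**Memorized pairs.** The owner trains in a list of unrelated key–response pairs and spends one per audit. Experiments reach about a thousand pairs with little loss of utility in [1], and 24,576 in Nasery et al. [2].

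**Fingerprint functions.** The owner trains in a rule, for instance one based on counts of secret "red" and "green" words [1]. The rule has exponentially many valid keys, so no key needs to be used twice.

The second design appears to remove the limit. However, keys that follow a common rule are also training examples for that rule. A host can fit a detector to the disclosed keys and pay for just the queries that it flags. This leads to our question:

> *How many audits can a fingerprint function survive when the host learns from every key?*

**Previous work and its relation to this question.** The counts in [1, 2] measure how many pairs can be embedded. Hoque et al. [14] study empirically how filtering weakens fingerprints used for integrity verification. We know of no earlier upper bound on the minimax capacity of [1].

The nearest theory comes from online learning. The halving argument [4] gives a bound proportional to the number of secret bits, which says nothing for real-valued parameters. Goel, Hanneke, Moran and Shetty [5] showed that a learner who knows the input distribution and may abstain makes $O(d^2\log T)$ errors in $T$ rounds despite adversarially injected inputs. Later work [7, 8] gives lower bounds and tight tradeoffs in that model. There the learner sees both labels and pays for abstentions, whereas our host sees only positive examples and must cover them by a set of small measure. Haghtalab, Roughgarden and Shetty [9] obtain VC bounds against adversaries of bounded density by coupling them with independent samples.

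When $\varepsilon/\eta$ is constant, comparison with an independent sample gives a bound of order $d\ln(1/\eta)$ for our problem (Lemma 1). We show that this order is not the right one.

### 1.2 Our Contributions

**Core contribution.** We formalize fingerprint capacity as a game and determine its value in three senses.

1. **Every model class.** Up to a logarithmic factor and a small change of budget, capacity is determined by the probability that $k$ random queries can all be made into fingerprints (Theorem 1).
2. **The best model class.** We find the largest capacity at VC dimension $d$, including the leading constant (Theorem 2). For fixed $\varepsilon/\eta$ it is $(1+o(1))\,d\ln(1/\eta)/\ln\ln(1/\eta)$.
3. **Linear classifiers.** We compute the capacity, again with its constant, over all possible released models, including nonlinear ones (Theorem 3).

### 1.3 Significance and Scope

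**Embedding counts can overstate capacity.** A linear classifier with $d$ free parameters can flip its answers on $d$ keys at arbitrarily small utility cost, if the keys lie close enough to its boundary. Yet it supports only about $d(\eta/\varepsilon)^2$ successful audits.

**The limits are information-theoretic.** As in the minimax definition of [1], we minimize over all host strategies. The host knows the traffic distribution, and our general hosts need not be efficient. A scheme of the audited form that exceeds these limits must therefore rely on some limitation of the host, such as the computational hardness behind undetectable backdoors [13]. We consider deterministic models and a host that holds one copy.

## 2 The Audit Game: Formal Definition

### 2.1 Fingerprint Domains and Notation

| Symbol | Description |
|---|---|
| $\mu$ | Distribution of ordinary traffic on $\mathcal X$ |
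| $M\in\mathcal H$ | Base model; the host knows $\mathcal H$ but not $M$ |
| $M_{\rm oml}$ | Released model, an arbitrary function known to the host |
| $S$ | Fingerprint domain $\{x:M_{\rm oml}(x)\ne M(x)\}$ |
| $\eta$ | Utility loss allowed to the owner: $\mu(S)\le\eta$ |
| $\varepsilon$ | Fraction of traffic the host can intercept |

A key must distinguish the released model from the base model, so it must lie in $S$. Any further requirement on keys only restricts the owner, and so preserves our upper bounds. After inspecting the release, the host knows that $S$ belongs to

$$\mathcal S=\Big\{\{x:M_{\rm oml}(x)\ne M'(x)\}\;:\;M'\in\mathcal H,\ \mu(M_{\rm oml}\ne M')\le\eta\Big\}.$$

For binary outputs, the VC dimension of $\mathcal S$ is at most that of $\mathcal H$. For general outputs it is at most the graph dimension of $\mathcal H$ [18], by the definition of that dimension. Neither bound depends on $M_{\rm oml}$. Conversely, every family of sets of measure at most $\eta$ arises in this way, by taking indicator functions and $M_{\rm oml}\equiv0$.

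We call a tuple of inputs **embeddable** if a single member of $\mathcal S$ contains all of them.

### 2.2 Capacity and Adversarial Model

**Definition 1 (Fingerprint capacity).** An *audit plan* is a distribution on embeddable sequences $(x_1,\dots,x_T)$, for any finite $T$. A *host of budget $\varepsilon$* assigns to every history $(x_1,\dots,x_{t-1})$ a filter $f_t:\mathcal X\to[0,1]$ with $\mathbb E_\mu f_t\le\varepsilon$. It intercepts the query $x$ with probability $f_t(x)$, and an audit *succeeds* if its key is not intercepted. The capacity is

$$\mathrm{Cap}_\varepsilon(\mathcal S)=\sup_{\text{plans}}\ \inf_{\text{hosts}}\ \mathbb E\sum_{t=1}^T\big(1-f_t(x_t)\big).$$

A plan implicitly specifies the host's uncertainty about the base model. Some uncertainty is necessary, since a host that knew $M$ could intercept all of $S$.

**Filters capture removal attacks.** A host can implement a filter without touching the weights, by buying permissions for the intercepted queries.

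Conversely, suppose that a host fine-tunes, distills or otherwise replaces the release. Suppose that the model it serves always disagrees with $M$ on at most an $\eta'$ fraction of traffic, and that it pays for at most an $\varepsilon'$ fraction. Let $f_t(x)$ be the probability that it pays for $x$ or answers differently from $M_{\rm oml}(x)$. This filter has budget at most $\eta+\eta'+\varepsilon'$, so our lower bounds apply to every such attack. The condition $\varepsilon\ge2\eta$ covers a host that accepts as much utility loss as the owner did.

### 2.3 Capacity Bounds and Limits

We now state the three results. Proofs appear in Appendix A. In the first two, $\mathcal X$ is countable, as it is for text. Each upper bound is achieved by one host against all embeddable sequences, so it also holds when the owner chooses keys adaptively.

First, a static quantity controls the sequential game. Let $\rho_k$ be the probability that $k$ independent draws from $\mu$ are embeddable, and put

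$$k^*(\varepsilon)=\min\{k\ge1:\rho_k\le\varepsilon^k\}-1,$$

with $\min\emptyset=\infty$.

**Theorem 1 (Capacity from embedding probabilities).** For every nonempty $\mathcal S$ and all $\varepsilon,\gamma\in(0,1]$,

$$\frac{\gamma}{4\ln(2/(\gamma\varepsilon))}\;k^*\big((1+\gamma)\varepsilon\big)\ \le\ \mathrm{Cap}_\varepsilon(\mathcal S)\ \le\ k^*(\varepsilon).$$

Second, the VC dimension limits reuse, and the limit can be found exactly. Define

$$\kappa=\kappa(\eta,\varepsilon)=\frac{\ln(1/\eta)}{\ln\big((\varepsilon/\eta)\ln(1/\eta)\big)}.$$

**Theorem 2 (Sharp dimension bound).** For every $\delta\in(0,1)$ there are $\varepsilon_0,C_0>0$ such that the following hold for all $d\ge1$ and $0<2\eta\le\varepsilon\le\varepsilon_0$.

(a) For every $\mu$ and every family $\mathcal S$ of VC dimension at most $d$ whose members have measure at most $\eta$, we have $\mathrm{Cap}_\varepsilon(\mathcal S)\le(1+\delta)\,d\kappa$.

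(b) If $d\kappa\ge C_0$, some such family on a finite uniform domain has $\mathrm{Cap}_\varepsilon(\mathcal S)\ge(1-\delta)\,d\kappa$.

Third, a familiar class can lie far below this limit.

**Theorem 3 (Capacity of a linear classifier).** Let $\mathcal H$ consist of the classifiers $x\mapsto\operatorname{sign}\langle w,x\rangle$ with $w\in\mathbb R^{d+1}\setminus\{0\}$, and let $\mu$ be standard Gaussian. Suppose that $\varepsilon\to0$, $\eta/\varepsilon\to0$ and $d(\eta/\varepsilon)^2\to\infty$. Then

$$\sup_{M_{\rm oml}}\mathrm{Cap}_\varepsilon(\mathcal S)=\Big(\frac{8\pi}{9}+o(1)\Big)\,d\,\Big(\frac\eta\varepsilon\Big)^2,$$

where the supremum is over all measurable releases. The lower bound is attained with a linear release and a uniformly random base model.

**Implications.**

(i) If $s$ secret bits determine the domain, then $\rho_k\le2^s\eta^k$, and Theorem 1 recovers the halving bound $s/\log_2(\varepsilon/\eta)$. In particular, a domain determined by $w$ red or green words from a vocabulary of size $V$ survives at most $w\log_2(2V)/\log_2(\varepsilon/\eta)$ audits.

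(ii) Unlimited precision does not give unlimited reuse. A class that can flip any $d$ points of a large uniform domain has VC dimension $d$, and random memorized keys already give it $(1-\varepsilon)d$ successful audits. The best class and fingerprint function of the same dimension improve on this by a factor of asymptotically $\kappa$.

(iii) For linear classifiers, halving the utility loss divides the capacity by four.

## 3 Road to Capacity: From Bounds to Strategies

### 3.1 Strategies for the Host

**Filtering by embedding probability.** For a tuple $A$, let $\rho_j(A)$ be the probability that $A$ together with $j$ fresh draws from $\mu$ is embeddable. Write $A+x$ for $A$ with $x$ appended. The host intercepts a query if adding it would leave this probability large. The potential is a one-sided analogue of the shattering probabilities used in [5, 6].

> **Algorithm 1: Filter-Embed**
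> 1. Start with $A$ empty and $j=k^*(\varepsilon)+1$.
> 2. Intercept $x$ if and only if $\rho_{j-1}(A+x)\ge\varepsilon^{j-1}$.
> 3. When a key $x$ succeeds, replace $A$ by $A+x$ and $j$ by $j-1$.

**Beyond one static sample.** Algorithm 1 alone does not give Theorem 2. For $1/\eta$ disjoint sets of measure $\eta$ we have $\rho_k=\eta^{k-1}$, so $k^*(\varepsilon)\approx\ln(1/\eta)/\ln(\varepsilon/\eta)$. Yet one key reveals the whole domain. The same example shows that the logarithmic gap in Theorem 1 is necessary.

To obtain the sharp bound, we follow the owner's strategy while revealing a small random sample only as needed. Either the owner keeps offering keys in unexplored regions, and its domain then captures many sample points, or it returns to an explored region. That region is small, so Algorithm 1 ends the game there quickly. The sampling step is related to the coupling of [9] and to soft local times [10]. The gain comes from keeping the sample much smaller than a full coupling would require.

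**Filtering by a perceptron.** For linear classes, fix one candidate base model $M_0$. Choose coordinates $x=(a,z)\in\mathbb R\times\mathbb R^d$ in which $M_0(x)=\operatorname{sign}a$, and set

$$\tau=\tan(\pi\eta),\qquad c_0=\sqrt{2/\pi},\qquad y=(\operatorname{sign}a)\,z,\qquad s=|a|/\tau.$$

The host uses a small constant $\theta>0$ and a subspace $E\subseteq\mathbb R^d$ of bounded dimension, supplied by Lemma 3. Write $P_E$ for the orthogonal projection onto $E$.

> **Algorithm 2: Filter-Perceptron**
> 1. Start with $g=0\in\mathbb R^d$, and set $a_0=(1-\theta)\,3\varepsilon/(2c_0)$.
> 2. Call $x$ *conspicuous* if any of the following holds:
>    - $M_{\rm oml}(x)\ne M_0(x)$;
>    - $\|P_Ey\|>\theta s$;
>    - $\langle g,y\rangle>\theta s\|g\|$;
>    - $\|y\|^2>(1+\theta)d+\theta s^2$.
> 3. Intercept every conspicuous query. Intercept any other query with probability $\max\{0,1-a^2/a_0^2\}$.
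> 4. After each key that was not conspicuous, replace $g$ by $g+sy$.

If the release is itself linear, one can take $M_0=M_{\rm oml}$ and $E=\{0\}$, and the filter costs $O(d)$ operations per query. Its analysis adapts Novikoff's perceptron argument [11].

### 3.2 Strategies for the Owner

**Conditioned traffic.** For Theorem 1, the owner draws ordinary queries conditioned on being embeddable.

**Random trees.** For Theorem 2, the secret domain is a union of paths in randomly labelled trees. Each audit discloses one more step of one path. The next key is hidden among more candidates than the host can afford to intercept.

**Pairs near the boundary.** For Theorem 3, the owner draws independent keys from a band of measure $3\varepsilon/2$ around the released boundary and fits their flipped labels by least squares. This is a large-margin storage problem of the kind studied by Gardner [12]. The host can intercept at most about two thirds of these keys.

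| Setting | Capacity |
|---|---|
| Domain determined by $s$ secret bits | at most $s/\log_2(\varepsilon/\eta)$ |
| Best class of dimension $d\to\infty$, with $\varepsilon=\eta^c\to0$ and fixed $0<c<1$ | $(1+o(1))\,d/(1-c)$ |
| Best class of dimension $d$, with $\eta\to0$ and fixed $\varepsilon/\eta\ge2$ | $(1+o(1))\,d\ln(1/\eta)/\ln\ln(1/\eta)$ |
| Linear classifiers, as in Theorem 3 | $(8\pi/9+o(1))\,d(\eta/\varepsilon)^2$ |

## 4 Conclusion

A fingerprint function may have any number of valid keys, but a host that learns from disclosed keys allows only boundedly many successful audits. We determined the optimal bound in terms of the dimension of the base class, the owner's utility loss and the host's budget, and we computed the capacity of linear classifiers. The capacity of specific deep architectures remains open, as does the capacity against hosts that must be efficient.

## Appendix A: Proofs for Section 2.3

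**Standing facts.** We use three standard results.

- *Sauer's lemma* [15]. A family of VC dimension at most $d$ has at most $(en/d)^d$ traces on $n\ge d$ points. Hence it has at most $(e+en/d)^d$ traces on any $n\ge0$ points.
- *The Donsker–Varadhan inequality.* For bounded $\psi$, we have $\mathbb E_P\psi\le\mathrm{KL}(P\|\mu)+\ln\mathbb E_\mu e^\psi$.
- *Gaussian matrices* [17]. For $T\le d$ and $\xi>0$, the smallest singular value of a $T\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt T-\xi$ with probability at least $1-e^{-\xi^2/2}$.

Throughout, $\lambda=\ln(1/\eta)$ and $r=\varepsilon/\eta$, so that $\kappa=\lambda/\ln(r\lambda)$.

### A.1 Proof of Theorem 1 (Capacity from embedding probabilities)

**Upper bound.** Assume $k^*(\varepsilon)<\infty$. We claim that Algorithm 1 maintains $j\ge1$ and $\rho_j(A)\le\varepsilon^j$. This holds initially by the definition of $k^*$.

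Since $\mathbb E_{x\sim\mu}\,\rho_{j-1}(A+x)=\rho_j(A)$, Markov's inequality shows that the intercepted set has measure at most $\rho_j(A)/\varepsilon^{j-1}\le\varepsilon$.

When $j=1$, every $x$ with $A+x$ embeddable has $\rho_0(A+x)=1$ and is intercepted, so no key succeeds. When $j\ge2$, a successful key satisfies $\rho_{j-1}(A+x)<\varepsilon^{j-1}$, which preserves the claim. Thus at most $k^*(\varepsilon)$ keys succeed.

**Lower bound.** Take any finite $k$ with $1\le k\le k^*((1+\gamma)\varepsilon)$, so that $\rho_k>((1+\gamma)\varepsilon)^k$. Let the plan $P$ be $\mu^k$ conditioned on embeddability, and let $P_t$ be the law of $x_t$ given the earlier keys. By the chain rule,

$$\sum_{t=1}^k\mathbb E\,\mathrm{KL}(P_t\|\mu)=\ln\frac1{\rho_k}<k\ln\frac1{(1+\gamma)\varepsilon}.$$

Put $\beta=\ln(2/(\gamma\varepsilon))$. Every filter satisfies $e^{\beta f}\le1+e^\beta f$ by convexity, so $\mathbb E_\mu e^{\beta f}\le1+2/\gamma$. Applying the Donsker–Varadhan inequality in each round gives

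$$\beta\sum_{t=1}^k\mathbb Ef_t(x_t)\le k\ln\frac{1+2/\gamma}{(1+\gamma)\varepsilon}=k\beta-k\ln\frac{2+2\gamma}{2+\gamma}\le k\beta-\frac{k\gamma}4.$$

The last step uses $\ln u\ge1-1/u$. The expected number of successes is therefore at least $k\gamma/(4\beta)$. ∎

### A.2 Two sampling lemmas

Both lemmas use the ghost-sample method of [16].

**Lemma 1 (Coarse bound).** Let $0<\varepsilon\le1$ and $d\ge1$. If $\mathcal S$ has VC dimension at most $d$ and its members have measure at most $2\varepsilon/3$, then $k^*(\varepsilon)\le41\,d\ln(5/\varepsilon)$.

*Proof.* Put $\eta'=2\varepsilon/3$ and $\ell=\ln(e/\eta')\ge1$. Let $k=\lceil40\ell\rceil d$ and $n=\lceil4k/\eta'\rceil\le5k/\eta'$. Draw $z_1,\dots,z_n$ independently from $\mu$. Let $\mathcal T$ be the collection of index sets $\{i:z_i\in S\}$ for $S\in\mathcal S$, and define

$$W=\sum_{I\in\mathcal T,\ I\supseteq[k]}(n/|I|)^k.$$

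By exchangeability, $\mathbb EW$ is unchanged if $[k]$ is replaced by an independent uniform $k$-subset of $[n]$. Such a subset lies in $I$ with probability at most $(|I|/n)^k$. Hence $\mathbb EW\le(en/d)^d$.

Now condition on embeddable $z_1,\dots,z_k$, and fix a member of $\mathcal S$ containing them. Its index set has expected size at most $k+\eta'n\le5\eta'n/4$. By Jensen's inequality, the conditional expectation of $W$ is at least $(5\eta'/4)^{-k}$. Therefore

$$\rho_k\le(en/d)^d\,(5\varepsilon/6)^k.$$

Finally, $\ln(en/d)\le\ell+\ln(205\ell)\le7\ell<(k/d)\ln(6/5)$. So $\rho_k\le\varepsilon^k$, and $k^*(\varepsilon)<k\le41d\ell\le41d\ln(5/\varepsilon)$. ∎

**Lemma 2 (Marked points).** Let $\mathcal S$ be a family on $n$ points, of VC dimension at most $d$, whose members have size at most $\eta n$. Mark each point independently with probability $p=h/n$, and let $Z$ be the largest number of marked points in a member of $\mathcal S$. For every $u>1$ with $2up\le1$,

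$$(\ln u)\,\mathbb EZ\le2uh\eta+d\ln(e+2euh/d).$$

*Proof.* Independently make each point marked with probability $p$, a ghost with probability $(2u-1)p$, and neither otherwise. Let $G$ be the set of marked and ghost points. Let $m_S$ and $g_S$ count the two kinds of points in $S$.

Given $G$, each of its points is marked independently with probability $1/(2u)$. Thus

$$\mathbb E\big[u^{m_S}2^{-g_S}\mid G\big]=\Big(\tfrac12+\tfrac12\big(1-\tfrac1{2u}\big)\Big)^{|S\cap G|}\le1.$$

Sum over the traces on $G$, and apply Jensen's inequality twice with $\mathbb E|G|=2uh$. This gives

$$\mathbb E\max_S\,(m_S\ln u-g_S\ln2)\le d\ln(e+2euh/d).$$

Choose a set $S$ attaining $Z$, as a function of the marks alone. Given the marks, an unmarked point is a ghost with probability $(2u-1)p/(1-p)\le2up$. So $\mathbb Eg_S\le2uh\eta$, and the lemma follows. ∎

### A.3 Proof of Theorem 2(a) (Sharp upper bound)

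Fix $\theta\in(0,1/4)$ such that

$$\frac{(1+\theta)(1+3\theta)}{(1-\theta)(1-2\theta)}\le1+\delta.$$

By decreasing $\varepsilon_0$, we may assume that $\lambda$ is large in terms of $\theta$. Put $T=\lfloor(1+\delta)d\kappa\rfloor+1$, and note that $T\le3d\lambda$.

**Step 1: a host or a tree.** Say that a tuple $A$ is *$0$-extendable* if it is embeddable. Say that it is *$(j+1)$-extendable* if

$$\mu\{x:A+x\text{ is }j\text{-extendable}\}>\varepsilon.$$

Suppose that the empty tuple is not $T$-extendable. The host keeps the tuple $A$ of successful keys and intercepts those $x$ for which $A+x$ is $(T-|A|-1)$-extendable. Inductively, $A$ is not $(T-|A|)$-extendable, so this filter has measure at most $\varepsilon$. Once $|A|=T-1$, every further key is intercepted. This gives the claimed bound.

Assume for a contradiction that the empty tuple is $T$-extendable. Since $\mathcal X$ is countable, there is then a finite tree of depth $T$ with two properties:

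- the children of each internal node $v$ carry distinct labels, which form a set $N_v$ of measure greater than $\varepsilon$;
- the labels along every path from the root are embeddable.

**Step 2: a uniform domain.** Replace each label $x$ by $\lfloor n\mu(x)\rfloor$ clones, each belonging to the same sets as $x$. Discard all other points, and pad to $n$ points with points that belong to no set. In the tree, replace each child by its clones, each carrying a copy of its subtree.

The VC dimension remains at most $d$, and every set has at most $\eta n$ points. For all large $n$, every $N_v$ has more than $\varepsilon n$ points. Define

$$h=\frac{d\lambda^\theta}{\varepsilon},\qquad p=\frac hn,\qquad u=\theta r\lambda^{1-\theta},\qquad q=\Big\lfloor\frac{\varepsilon n}4\Big\rfloor.$$

Take $n$ large enough that also $2up\le1$ and $q\ge\varepsilon n/5$.

**Step 3: a walk down the tree.** Mark each point independently with probability $p$. Starting at the root, we keep an ordered list $H$ of the points whose marks have been inspected.

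At a node $v$, inspect the points of $N_v\setminus H$ one at a time in a fixed order, appending each to $H$. As soon as a marked point is found, move to that child. Call this a *fresh* step.

If no marked point is found, then $N_v\subseteq H$ and we take a *stale* step. Let $U$ consist of the first $q\lfloor|H|/q\rfloor$ points of $H$. Then

$$|N_v\cap U|\ge|N_v|-q>3\varepsilon n/4.$$

For each value of $U$ that occurs, run a separate copy of Algorithm 1 on $\{S\cap U:S\in\mathcal S\}$, with the uniform measure on $U$ and budget $\varepsilon_U=3\varepsilon n/(4|U|)<1$. Its filter contains at most $3\varepsilon n/4$ points. Move to the first point of $N_v\cap U$ outside the filter, and give that point to this copy as a successful key.

All keys given to one copy lie on our path, so they are embeddable. Each restricted set has at most $\eta n\le\varepsilon n/2$ points, and hence measure at most $2\varepsilon_U/3$. By Lemma 1 and Section A.1, each value of $U$ accounts for at most

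$$41\,d\ln\frac{20|U|}{3\varepsilon n}\tag{1}$$

stale steps.

**Step 4: counting fresh steps.** Let $F$ be the number of fresh steps. Their labels are distinct marked points in a single member of $\mathcal S$, so $F\le Z$ in the notation of Lemma 2. We have $uh\eta=\theta d\lambda$. For large $\lambda$,

$$\ln(e+2euh/d)=\ln(e+2e\theta\lambda/\eta)\le(1+\theta)\lambda,\qquad\ln u\ge(1-2\theta)\ln(r\lambda).$$

Lemma 2 therefore gives

$$\mathbb EF\le B:=\frac{1+3\theta}{1-2\theta}\,d\kappa.$$

**Step 5: counting stale steps.** Let $Q$ be the final size of $H$. Whether a point is ever inspected is independent of its own mark, and the marked inspected points are exactly the fresh labels. Hence $p\,\mathbb EQ=\mathbb EF\le T$. By Markov's inequality,

$$\Pr[F>(1+\theta)B]+\Pr\Big[Q>\frac{3T}{\theta p}\Big]\le\frac1{1+\theta}+\frac\theta3<1.$$

Fix a marking for which neither event occurs. Then $Q\le3T\varepsilon n/(\theta d\lambda^\theta)$. The sets $U$ are nonempty and have sizes divisible by $q$, so there are at most $Q/q\le15T/(\theta d\lambda^\theta)$ of them. Since $|U|\le Q$ and $T\le3d\lambda$, the quantity (1) is at most $41d\ln(60\lambda/\theta)$. For large $\lambda$, the number of stale steps is thus at most

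$$\frac{615\ln(60\lambda/\theta)}{\theta\lambda^\theta}\,T\le\theta T.$$

Every step is fresh or stale, so $T\le(1+\theta)B+\theta T$. This yields $T\le(1+\delta)d\kappa$, contrary to the choice of $T$. ∎

**Remark.** Like Algorithm 1, the host of Step 1 is deterministic and uses only the successful keys. Concealing unsuccessful audits therefore does not help the owner to exceed these bounds.

### A.4 Proof of Theorem 2(b) (Matching construction)

**Parameters.** Fix an integer $L\ge6$, large in terms of $\delta$. Set $C_0=L$, and take $\varepsilon_0$ small in terms of $L$. Then $1/2\le\kappa\le\min\{\lambda,\,1+\ln(1/\varepsilon)\}$.

Let $d_0=d$ if $d\le L^2$, and $d_0=L$ otherwise. Put $b=\lfloor d/d_0\rfloor$. In both cases,

$$d_0\le L^2,\qquad d_0\kappa\ge L/2,\qquad bd_0\ge(1-1/L)d.$$

Define

$$D=\lfloor(1-1/L)d_0\kappa\rfloor,\qquad m=\lceil1/\eta\rceil,\qquad B=\lceil L\varepsilon Dm\rceil.$$

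Then $D\ge(1-3/L)d_0\kappa\ge L/4$, and $B\le4LrD\le4L^3r\lambda$. Also $B\le m$, because $L\varepsilon D\le L^3\varepsilon(1+\ln(1/\varepsilon))\le1$.

**One block.** A block has $D$ levels of $m$ points each. Take a complete $B$-ary tree of depth $D$. Independently for each node at depth $j-1$, label its children by a uniformly random injection into level $j$. Each leaf $\ell$ defines a set $S_\ell$, consisting of the $D$ labels on its path.

Two distinct leaves *split* at the first level where their paths use different nodes. At each later level their labels agree with probability $1/m$, independently across levels. Call a leaf *bad* if some other leaf agrees with it on at least $d_0$ levels after their split, and *good* otherwise.

For large $\lambda$ we have $\ln(2B)\le(1+1/L)\ln(r\lambda)$. A union bound over the other leaf and the set of levels gives

$$\Pr[\ell\text{ is bad}]\le B^D2^Dm^{-d_0}\le\exp\big((1-L^{-2})d_0\lambda-d_0\lambda\big)\le1/L.$$

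Fix a labelling in which at most a $1/L$ fraction of the leaves is bad.

The sets of the good leaves have VC dimension at most $d_0$. To see this, suppose that they shatter a set $A$ of size $d_0+1$. Some good $S_\ell$ contains $A$, so the points of $A$ lie on distinct levels. Let $x$ be the point of $A$ on the earliest level. Another set $S_{\ell'}$ contains $A\setminus\{x\}$ but not $x$. The leaves $\ell$ and $\ell'$ split no later than the level of $x$, and they agree on $d_0$ later levels. So $\ell$ is bad, which is a contradiction.

**The family and the plan.** Take $b$ disjoint copies of the block, with the uniform measure on all $bDm$ points. A member of $\mathcal S$ is a union of one good leaf set from each block. It has measure $1/m\le\eta$, and the family has VC dimension at most $bd_0\le d$.

The owner independently chooses a uniform good leaf in each block. In each of $bD$ rounds, it picks a uniform block and uses the next label on that block's path. If the path is exhausted, it repeats the last label.

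**Counting failures.** Call an internal node *sound* if at least half of the leaves below it are good. Each round is of one of three types.

1. *The chosen block is exhausted.* The number of times a block is picked has mean $D$ and variance at most $D$. The expected number of these rounds is therefore at most $b\sqrt D$.

2. *The current node of the chosen block is not sound.* At any fixed depth, the good leaves below unsound nodes are no more numerous than the bad leaves. So the path to a uniform good leaf is at an unsound node at that depth with probability at most $1/(L-1)$. The expected number of these rounds is at most $bD/(L-1)$.

3. *The current node is sound.* Given the history, each secret leaf is uniform among the good leaves below its current node. For every point $x$, the conditional probability that the round is of this type and has key $x$ is therefore at most $2/(bB)$. Every filter satisfies $\sum_xf(x)\le\varepsilon bDm$. So the probability that a given round is of this type and is intercepted is at most $2\varepsilon Dm/B\le2/L$.

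Against every host, the expected number of successes is thus at least

$$bD\Big(1-\frac2{\sqrt L}-\frac1{L-1}-\frac2L\Big).$$

Since $bD\ge(1-1/L)(1-3/L)d\kappa$, this is at least $(1-\delta)d\kappa$ for large $L$. ∎

### A.5 Proof of Theorem 3 (Capacity of a linear classifier)

We use the notation of Section 3.1, with $\operatorname{sign}0=+1$. Write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail.

For $v\in\mathbb R^d$, let $M_v(a,z)=\operatorname{sign}(a-\langle v,z\rangle)$. Then $\mu(M_v\ne M_0)=\arctan\|v\|/\pi$, and

$$\langle v,y\rangle>|a|\ \Longrightarrow\ M_v(x)\ne M_0(x)\ \Longrightarrow\ \langle v,y\rangle\ge|a|.\tag{2}$$

Under $\mu$, the vector $y$ is standard Gaussian and independent of $|a|$, and $|a|$ has density at most $c_0$. Note that

$$\frac{\tau^2}{(3\varepsilon/(2c_0))^2}=\Big(\frac{8\pi}9+o(1)\Big)\frac{\eta^2}{\varepsilon^2}.\tag{3}$$

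In both directions we fix a small $\theta>0$, take the limit in the theorem, and then let $\theta\to0$.

**Lower bound.** Release $M_0$. Choose $\alpha$ with $\Pr[|a|\le\alpha]=3\varepsilon/2$, so that $\alpha=(1+o(1))\,3\varepsilon/(2c_0)$. Let

$$T=\lfloor3(1-\theta)d\tau^2/\alpha^2\rfloor.$$

The hypotheses give $T\to\infty$ and $T/d\to0$. Draw $T$ independent keys from $\mu$ conditioned on $|a|\le\alpha$. Their density with respect to $\mu$ is at most $2/(3\varepsilon)$, so any host intercepts each with probability at most $2/3$.

We check that these keys are embeddable with probability $1-o(1)$. The variables $a_t^2/\alpha^2$ are independent, lie in $[0,1]$, and have mean $1/3+o(1)$. Hence $\sum_ta_t^2/(d\tau^2)\to1-\theta$ in probability. With probability $1-o(1)$, the matrix with rows $y_t$ has smallest singular value at least $(1-o(1))\sqrt d$.

Consequently, with probability $1-o(1)$, the minimum-norm solution of the equations $\langle v,y_t\rangle=(1+\theta/4)|a_t|$ satisfies

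$$\|v\|^2\le(1+\theta/4)^2(1-\theta+o(1))\,\tau^2<\tau^2.$$

The base model $M_v$ is then within $\eta$ of the release. Almost surely every $a_t$ is nonzero, so by (2) the two models differ on every key.

Condition on this event to obtain a plan. The conditioning changes the expected payoff by $o(T)$, so the plan achieves $(1/3-o(1))T$ successes. By (3), this is $(1-\theta)(8\pi/9+o(1))\,d\eta^2/\varepsilon^2$.

Finally, apply one uniformly random rotation to the base model, the release and the keys. The base model becomes uniform, and the bound still holds even if the host is told the rotation.

**Upper bound.** Fix any release for which $\mathcal S$ is nonempty, and let $M_0$ be a candidate base model. Every candidate is within $2\eta$ of $M_0$. For small $\eta$, it therefore equals $M_v$ for some $v$ with $\|v\|\le\tan(2\pi\eta)\le3\tau$. Let $V$ be the set of these vectors. The next lemma shows that a nonlinear release gives the owner extra room in only boundedly many directions.

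**Lemma 3.** For every $\theta\in(0,1)$ there are $J$ and $\eta_0>0$, depending only on $\theta$, with the following property. If $\eta\le\eta_0$, then some subspace $E$ of dimension less than $J$ satisfies $\operatorname{dist}(v,E)\le(1+\theta)\tau$ for all $v\in V$.

*Proof.* If not, we can greedily choose $v_1,\dots,v_J\in V$ so that each $v_j$ has distance $\sigma_j>(1+\theta)\tau$ from the span of its predecessors. Gram–Schmidt orthogonalization gives

$$\langle v_j,z\rangle=p_j+\sigma_j\xi_j.$$

Here the $\xi_j$ are independent standard Gaussians, and $p_j$ is a linear function of $\xi_1,\dots,\xi_{j-1}$ with variance at most $9\tau^2$.

Fix $a$. Let $I_j=\mathbf 1[\langle v_j,z\rangle>a]$ and $q_j=\mathbb E[I_j\mid\xi_1,\dots,\xi_{j-1}]$, and write $\bar I$ and $\bar q$ for their averages over $j$. Whatever the release outputs at $(a,z)$, it disagrees with at least a $\min(\bar I,1-\bar I)$ fraction of the models $M_{v_j}$.

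The function $t\mapsto\min(t,1-t)$ is concave and 1-Lipschitz. The variables $I_j-q_j$ are martingale differences of variance at most $1/4$, so $\mathbb E|\bar I-\bar q|\le1/(2\sqrt J)$. Also $\min(q_j,1-q_j)=\bar\Phi(|a-p_j|/\sigma_j)$. Together these give

$$\frac1J\sum_j\Pr_z\big[M_{v_j}(a,z)\ne M_{\rm oml}(a,z)\big]\ \ge\ \frac1J\sum_j\mathbb E\,\bar\Phi\Big(\frac{|a-p_j|}{(1+\theta)\tau}\Big)-\frac1{2\sqrt J}.$$

The left side is nonnegative, and its integral against $\varphi(a)\,da$ is at most $\eta$. Restrict this integral to $|a|\le K\tau$, for a constant $K>6$. By Chebyshev's inequality, $|p_j|\le K\tau/2$ with probability at least $1-36/K^2$. Hence

$$\frac\eta\tau\ \ge\ \varphi(K\tau)\Big[\Big(1-\frac{36}{K^2}\Big)\,2(1+\theta)\int_0^{K/4}\bar\Phi(t)\,dt-\frac K{\sqrt J}\Big].$$

Since $\int_0^\infty\bar\Phi=\varphi(0)$, the right side can be made arbitrarily close to $2(1+\theta)\varphi(0)^2=(1+\theta)/\pi$. To do so, choose $K$ large, then $J$ large, and then $\eta_0$ small. This contradicts $\eta/\tau\le1/\pi$. ∎

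Run Algorithm 2 with this subspace $E$.

*Budget.* The randomized part of the filter costs at most

$$c_0\int_0^{a_0}(1-a^2/a_0^2)\,da=(1-\theta)\varepsilon.$$

The first condition for being conspicuous has probability at most $\eta$. For any function $W$ of $y$, integrating over $|a|$ gives $\Pr[W>\theta s]\le c_0\tau\,\mathbb E[\max(W,0)]/\theta$. So the second and third conditions have probabilities at most $\tau\sqrt J/\theta$ and $\tau/\theta$, respectively. The third never holds when $g=0$.

For the fourth condition, a Chernoff bound with parameter $\theta/(2+2\theta)$ gives

$$\Pr\big[\|y\|^2>(1+\theta)d+\theta s^2\ \big|\ s\big]\le\big((1+\theta)e^{-\theta}\big)^{d/2}e^{-\theta^2s^2/4}\le e^{-\theta^2s^2/4}.$$

Its probability is therefore at most $c_0\tau\int_0^\infty e^{-\theta^2s^2/4}\,ds=\sqrt2\,\tau/\theta$.

In total, conspicuous queries have measure at most $(\sqrt J+4)\tau/\theta=o(\varepsilon)$, for every value of $g$. The filter thus eventually has budget at most $\varepsilon$.

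*Payoff.* Consider any sequence of keys in the domain of some $M_v$ with $v\in V$. Conspicuous keys contribute nothing. Number the remaining keys $i=1,\dots,N$, and put $Q=\sum_is_i^2$. The payoff is at most

$$\sum_i\frac{a_i^2}{a_0^2}=\frac{\tau^2}{a_0^2}\,Q.\tag{4}$$

Each of these keys has $M_v(x_i)\ne M_{\rm oml}(x_i)=M_0(x_i)$, so $\langle v,y_i\rangle\ge\tau s_i$ by (2). Moreover, $|\langle P_Ev,y_i\rangle|\le3\tau\|P_Ey_i\|\le3\theta\tau s_i$. By Lemma 3, the vector $u=(v-P_Ev)/((1+\theta)\tau)$ has norm at most one. It satisfies

$$\langle u,y_i\rangle\ge\beta s_i,\qquad\text{where }\beta=\frac{1-3\theta}{1+\theta}.$$

Let $g_i$ be the host's vector after $i$ updates, and let $G=\max_i\|g_i\|$. Then $G\ge\langle u,g_N\rangle\ge\beta Q$. On the other hand, since none of these keys is conspicuous, for every $j$ we have

$$\|g_j\|^2=\sum_{i\le j}\big(s_i^2\|y_i\|^2+2s_i\langle g_{i-1},y_i\rangle\big)\le(1+\theta)dQ+\theta Q^2+2\theta QG.$$

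Using $Q\le G/\beta$ in the last two terms gives $(1-3\theta/\beta^2)\,G^2\le(1+\theta)dQ$. For small $\theta$ the left coefficient is positive. Substituting $G\ge\beta Q$ then yields

$$Q\le\frac{1+\theta}{\beta^2-3\theta}\,d=(1+O(\theta))\,d.$$

By (3) and (4), the payoff is at most $(1+O(\theta))(8\pi/9+o(1))\,d\eta^2/\varepsilon^2$, uniformly over releases. Letting $\theta\to0$ completes the proof. ∎
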